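# Exact dissipativity conditions for quadratic $\mathcal L_2$ gain-scheduled static output feedback of rational LPV systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gain-scheduled static output feedback for continuous-time linear parameter-varying systems with rational parameter dependence, using quadratic storage functions that do not depend on the parameters. In this setting, we replace the sufficient dissipativity conditions of Viana, Madeira and Alves Lima by necessary and sufficient ones. If the plant has a differential-algebraic representation with $n_\pi$ auxiliary variables, every performance level attained by a memoryless law, linear or not, is attained by an explicit rational gain of degree at most $2n_\pi$. For $\mathcal L_2$-gain performance, this degree is sharp for every $n_\pi$. The conditions are not convex. Nevertheless, the optimal level can be computed exactly in polynomial time, for any state dimension, when the numbers of controls, measurements, parameters and auxiliary variables are bounded. Unless $\mathrm P=\mathrm{NP}$, none of these four bounds can be dropped. In particular, quadratic stabilization is NP-hard with one control, one measurement and one parameter.

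## I. Introduction

The static output feedback (SOF) problem has long resisted an efficient general solution [1]. For linear time-invariant (LTI) plants it is now known to be NP-hard [2]–[4] and complete for the existential theory of the reals [5]. Liu [5] also gives an exact polynomial-time algorithm when the effective number of gain entries is fixed, in the tradition of the algebraic decision methods of [6].

For a linear parameter-varying (LPV) plant, the gain may be scheduled on the measured parameter $\rho$. The unknown is then a function $K(\rho)$, even for one input and one output, so the algorithm of [5] does not apply.

Methods for gain-scheduled SOF (GS-SOF) based on linear matrix inequalities (LMIs) give sufficient conditions. See [7], [8] for affine parameter dependence and Viana, Madeira and Alves Lima [9] for rational dependence. Applying the elimination lemma [10] at each $\rho$ gives exact conditions and gain formulas, but leaves a nonconvex search over the whole Lyapunov matrix. Algebraic geometry methods have also been applied to LPV plants [11]. For full-order *dynamic* controllers, full block multipliers lead to convex synthesis [12], and the $\mathcal H_2$ design in [13] uses a scheduling block at most twice as large as that of the plant.

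For LTI plants, SOF stabilizability is equivalent to QSR-dissipativity together with a sign condition on $SR^{-1}S^\top-Q$ [14], [15]. This idea was carried over to rational systems by means of an iterative algorithm in [16], and of LMIs with a tuning scalar $\beta$ in [9]. Both extensions are only sufficient. In fact, the LMIs of [9] are feasible only if the constant gain with all entries equal to $\beta$ already solves the problem (Remark 1).

This paper keeps the plant class, the storage functions $x^\top Px$ and the formula $K=-R^{-1}S^\top$ of [9], and removes all other conservatism.

- Theorem 1 gives necessary and sufficient conditions. The supply rate is a Schur complement of one constant matrix, whose size does not depend on the state dimension.
- Theorem 2 shows that rational gains of degree $2n_\pi$ reach every level above the optimum, and that degree $2n_\pi-1$ does not suffice in general.
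- Theorem 3 computes the optimum exactly. The running time is polynomial when the numbers of controls, measurements, parameters and auxiliary variables are bounded. This extends to scheduled gains and $\mathcal L_2$ performance the tractability that [5] gives for fixed input and output dimensions, with a larger exponent.
- Theorem 4 determines, assuming $\mathrm P\neq\mathrm{NP}$, exactly which bounds on these four dimensions and on the state dimension make the problem tractable.

The use of a constant multiplier in Theorem 1 comes from quadratic separation [17] and the full block S-procedure [12]. We give a direct proof that also covers nonlinear and discontinuous laws. To our knowledge, the sharp degree and the complexity classification are new.

Section II collects definitions and tools. Section III proves the exact conditions. Section IV treats the optimal $\mathcal L_2$ level and its computation. Section V gives two examples, and Section VI concludes.

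**Notation.** $\mathrm{He}\{A\}=A+A^\top$, and $\succ$, $\prec$ denote strict definiteness. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and the $\mathcal L_2$ norm is $\|\cdot\|_2$. We write $(a,b)$ for stacked vectors, $e_i$ for coordinate vectors, $\mathbf 1$ for an all-ones matrix, $\otimes$ for the Kronecker product and $\mathrm i=\sqrt{-1}$.

## II. Preliminaries

### A. LPV systems

The plant is
$$
\begin{cases}
\dot x=A(\rho)x+B(\rho)u+B_w(\rho)w,\\
z=A_z(\rho)x+B_z(\rho)u+D_z(\rho)w,\\
y=C(\rho)x+D(\rho)w,
\end{cases}\tag{1}
$$
with state $x\in\mathbb R^n$, control $u\in\mathbb R^m$, measurement $y\in\mathbb R^p$, disturbance $w\in\mathbb R^q$ and performance output $z\in\mathbb R^l$. The matrices are rational in $\rho$. The parameter trajectory is any measurable function with values in a nonempty compact convex polytope $\Omega\subset\mathbb R^r$. Pure stabilization is the case $q=l=0$. All other dimensions are positive.

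A gain $K(\rho)$ has *degree at most $d$* if its entries are polynomials of total degree at most $d$, divided by a common polynomial of total degree at most $d$ with no zero in $\Omega$.

### B. Differential-algebraic representation

As in [9], the plant is given by a differential-algebraic representation (DAR)
$$
\begin{cases}
\dot x=A_1x+A_2\pi+A_3u+A_4w,\\
z=B_1x+B_2\pi+B_3u+B_4w,\\
y=C_1x+C_2\pi+C_3w,\\
0=\Upsilon_1(\rho)x+\Upsilon_2(\rho)\pi+\Upsilon_3(\rho)u+\Upsilon_4(\rho)w.
\end{cases}\tag{2}
$$
Here $\pi\in\mathbb R^{n_\pi}$, the $\Upsilon_i$ are affine in $\rho$, and the other matrices are constant. With $\eta=(x,\pi,u,w)$, we write the last equation as
$$\Upsilon(\rho)\eta=0,\qquad \Upsilon(\rho)=\Upsilon^{(0)}+\sum_{j=1}^r\rho_j\Upsilon^{(j)}.$$

**Assumption 1.** For every $\rho\in\Omega$, the matrix $\Upsilon_2(\rho)$ is invertible, and eliminating $\pi$ from (2) gives (1). In particular, $y$ does not depend directly on $u$.

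This assumption is in force throughout. The first three rows of (2) define $\dot x$, $z$ and $y$ as linear functions of $\eta$, whether or not $\Upsilon(\rho)\eta=0$.

### C. Finsler's lemma and two other tools

**Lemma 1** (Finsler [18]). *Let $\Phi$ be symmetric, with $\psi^\top\Phi\psi<0$ for every nonzero $\psi\in\ker E$. Then $\Phi-\sigma E^\top E\prec0$ for all sufficiently large $\sigma$.*

**Lemma 2** (Kalman–Yakubovich–Popov [19]). *Let $(A,B)$ be stabilizable and let $M$ be symmetric. There is a symmetric $P$ with*
$$M+\mathrm{He}\{[\,I\ \ 0\,]^\top P\,[\,A\ \ B\,]\}\prec0$$
*if and only if $M$ is negative definite on $\ker[\,I\ \ 0\,]$ and on the complex subspace $\ker[\,A-\mathrm i\omega I\ \ B\,]$ for every $\omega\in\mathbb R$.*

This is the strict form of [19, Theorem 1], applied after a feedback change of variables that makes $A$ Hurwitz.

**Lemma 3** (Quantifier elimination [20], [21]). *Let $\Phi(t,a,b)$ be a Boolean combination of sign conditions on integer polynomials in $t\in\mathbb R$, $a\in\mathbb R^{k_1}$ and $b\in\mathbb R^{k_2}$. Suppose that the length of the Boolean combination, the degrees and the coefficient bit lengths are at most $s\ge2$. A quantifier-free formula in $t$ equivalent to $\exists a\,\forall b\,\Phi$ can be computed in $s^{O((k_1+1)(k_2+1))}$ bit operations.*

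### D. Dissipativity

Let $V(x)=x^\top Px$ with $P\succ0$ constant. Following [9], the undisturbed plant is *robust strictly QSR-dissipative* if, for some $\varepsilon>0$,
$$
\dot V+\varepsilon|x|^2\le y^\top Q(\rho)y+2y^\top S(\rho)u+u^\top R(\rho)u\tag{3}
$$
for all $x$, $u$ and $\rho\in\Omega$. We allow $Q$, $S$ and $R$ to be rational in $\rho$.

Define the symmetric matrix $Y=Y(P,\gamma)$ by
$$
\eta^\top Y\eta=2x^\top P\dot x+|z|^2-\gamma^2|w|^2.\tag{4}
$$

**Definition 1.** A *memoryless law* is any function $u=\kappa(y,\rho)$ with $\kappa(0,\rho)=0$. It *attains* the level $\gamma>0$ with $P\succ0$ if, for every $\rho\in\Omega$,
$$
\eta^\top Y(P,\gamma)\eta<0\quad\text{whenever }\ \eta\ne0,\ \ \Upsilon(\rho)\eta=0,\ \ u=\kappa(y,\rho).\tag{5}
$$
The infimum of the attainable levels is denoted by $\gamma_\star\in[0,\infty]$.

After division by $\gamma$ and rescaling of $P$, (5) is the performance inequality of [9]. For $q=l=0$ it expresses quadratic stabilization, and $\gamma$ plays no role.

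## III. GS-SOF Stabilization

The controller and the parameters act on the plant only through the vector
$$
v=T\eta:=(y,u,\xi),\qquad \xi=(\Upsilon^{(0)}\eta,\dots,\Upsilon^{(r)}\eta).\tag{6}
$$
The matrix $T$ is constant, and $v$ has dimension
$$\nu=p+m+(r+1)n_\pi .$$
Put
$$
C_d(\rho)=[\,1\ \ \rho^\top\,]\otimes I_{n_\pi},\qquad 
N(\rho)=\begin{bmatrix}-\rho^\top\\ I_r\end{bmatrix}\otimes I_{n_\pi}.
$$
Then $\Upsilon(\rho)\eta=C_d(\rho)\xi$, and the columns of $N(\rho)$ form a basis of $\ker C_d(\rho)$.

Let $\Pi$ be a constant symmetric $\nu\times\nu$ matrix, with blocks $\Pi_{ij}$ corresponding to $\zeta=(y,u)$ and $\xi$. Define $Z(\rho)=N(\rho)^\top\Pi_{22}N(\rho)$. When $Z(\rho)\prec0$, define
$$
X(\rho)=\begin{bmatrix}Q(\rho)&S(\rho)\\S(\rho)^\top&R(\rho)\end{bmatrix}
=\Pi_{11}-\Pi_{12}N(\rho)Z(\rho)^{-1}N(\rho)^\top\Pi_{21}.\tag{7}
$$
Completing the square gives
$$
\zeta^\top X(\rho)\zeta=\max_{\xi\in\ker C_d(\rho)}(\zeta,\xi)^\top\Pi\,(\zeta,\xi),\tag{8}
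$$
with unique maximizer $\xi=-NZ^{-1}N^\top\Pi_{21}\zeta$.

The next theorem retains $w$ and $z$, so that it covers both stabilization and performance.

**Theorem 1.** *Let $P\succ0$ and $\gamma>0$. The following statements are equivalent.*

*i) Some memoryless law attains $\gamma$ with $P$.*

*ii) There is a constant symmetric $\Pi\in\mathbb R^{\nu\times\nu}$ such that*
$$
Y(P,\gamma)-T^\top\Pi T\prec0\tag{9}
$$
*and, for every $\rho\in\Omega$,*
$$
Z(\rho)\prec0,\qquad R(\rho)\succ0,\qquad \Delta(\rho):=S(\rho)R(\rho)^{-1}S(\rho)^\top-Q(\rho)\succ0.\tag{10}
$$
*If ii) holds, the undisturbed plant is robust strictly QSR-dissipative, and*
$$
u=K(\rho)y,\qquad K(\rho)=-R(\rho)^{-1}S(\rho)^\top\tag{11}
$$
*attains $\gamma$ with $P$. This gain has degree at most $2n_\pi$. It makes the undisturbed closed loop exponentially stable, uniformly over all parameter trajectories.*

*Proof.* **Sufficiency.** By (9) and (8), there is $\varepsilon>0$ such that
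$$
\eta^\top Y\eta+\varepsilon|\eta|^2\le(T\eta)^\top\Pi(T\eta)\le\zeta^\top X(\rho)\zeta\tag{12}
$$
whenever $\rho\in\Omega$ and $\Upsilon(\rho)\eta=0$. Setting $w=0$ gives (3). Under (11), the right side of (12) equals $-y^\top\Delta(\rho)y\le0$. This proves (5). It also gives $\dot V\le-\varepsilon|x|^2$ for $w=0$, and hence uniform exponential stability.

**Degree.** Partition $\Pi$ according to $(y,u,\xi)$ and consider the linear system
$$
\Gamma(\rho)\begin{bmatrix}u\\ \xi\\ \lambda\end{bmatrix}
=-\begin{bmatrix}\Pi_{uy}\\ \Pi_{\xi y}\\0\end{bmatrix}y,\qquad
\Gamma(\rho)=\begin{bmatrix}\Pi_{uu}&\Pi_{u\xi}&0\\ \Pi_{\xi u}&\Pi_{\xi\xi}&C_d(\rho)^\top\\0&C_d(\rho)&0\end{bmatrix}.\tag{13}
$$
The last two block rows say that $\xi$ is the maximizer in (8). They also determine $\lambda$, because $C_d$ has full row rank. The first block row then reads $S^\top y+Ru=0$. Thus (13) has exactly one solution, and it satisfies $u=K(\rho)y$. In particular, $\det\Gamma(\rho)\ne0$ on $\Omega$.

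The parameter enters $\Gamma$ affinely, and only in its last $n_\pi$ rows and last $n_\pi$ columns. Each term of $\det\Gamma$ therefore has degree at most $2n_\pi$. The same holds after a column is replaced by a constant vector. Cramer's rule gives the degree bound.

**Necessity.** Let $\kappa$ attain $\gamma$ with $P$. For $\sigma>0$, define
$$
f_\sigma(\eta,v)=\eta^\top Y\eta+\sigma^{-1}|\eta|^2-\sigma|T\eta-v|^2 ,
$$
which is nonincreasing in $\sigma$. Given $\rho\in\Omega$, a unit vector $\bar y\in\mathbb R^p$ and $\bar u\in\mathbb R^m$, put
$$v(t,\theta)=(t\bar y,\ t\bar u,\ N(\rho)\theta),\qquad (t,\theta)\in\mathbb R\times\mathbb R^{rn_\pi}.$$
Call $(\rho,\bar y,\bar u)$ *$\sigma$-good* if $f_\sigma(\eta,v(t,\theta))$ is a negative definite form in $(\eta,t,\theta)$.

We first show that $(\rho,\bar y,\kappa(\bar y,\rho))$ is $\sigma$-good for some $\sigma$. Suppose that $T\eta=v(t,\theta)$ and $(\eta,t,\theta)\neq0$. Then $\Upsilon(\rho)\eta=0$, and $\eta\ne0$ because $(t,\theta)\mapsto v(t,\theta)$ is injective. If $t=0$, the measurement and the control associated with $\eta$ both vanish, so (5) applies to $\eta$. If $t\ne0$, then (5) applies to $\eta/t$. In both cases $\eta^\top Y\eta<0$. By Lemma 1, there are $\sigma_0,\varepsilon_0>0$ such that, for all $(\eta,t,\theta)$,
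$$
\eta^\top Y\eta-\sigma_0|T\eta-v(t,\theta)|^2\le-\varepsilon_0|(\eta,t,\theta)|^2 .
$$
The triple is therefore $\sigma$-good for $\sigma>\max\{\sigma_0,1/\varepsilon_0\}$.

A $\sigma$-good triple stays good when $(\rho,\bar y)$ is slightly perturbed with $\bar u$ fixed, and when $\sigma$ increases. By compactness of $\Omega\times\{|\bar y|=1\}$, there is a single $\sigma$ such that every pair $(\rho,\bar y)$ extends to a $\sigma$-good triple. Fix this $\sigma$.

Taking $(t,\theta)=0$ shows that
$$G_\sigma:=\sigma T^\top T-Y-\sigma^{-1}I\succ0 .$$
Hence $\max_\eta f_\sigma(\eta,v)=v^\top\Pi v$, where
$$
\Pi=\sigma^2\,TG_\sigma^{-1}T^\top-\sigma I.\tag{14}
$$
For every $\eta$,
$$(T\eta)^\top\Pi(T\eta)\ge f_\sigma(\eta,T\eta)=\eta^\top Y\eta+\sigma^{-1}|\eta|^2,$$
which proves (9).

For a good triple, $v(t,\theta)^\top\Pi\,v(t,\theta)<0$ whenever $(t,\theta)\ne0$. Taking $t=0$ gives $Z(\rho)\prec0$. Taking $t=1$ and maximizing over $\theta$ gives
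$$(\bar y,\bar u)^\top X(\rho)(\bar y,\bar u)<0 .$$

Next, let $u\ne0$ and $\eta=(0,-\Upsilon_2(\rho)^{-1}\Upsilon_3(\rho)u,u,0)$. Then $\Upsilon(\rho)\eta=0$, and $y=0$ by Assumption 1. From (8) and (9),
$$u^\top R(\rho)u>\eta^\top Y\eta=|z|^2\ge0 .$$
So $R(\rho)\succ0$. Finally, for every unit vector $\bar y$,
$$-\bar y^\top\Delta(\rho)\bar y=\min_u\,(\bar y,u)^\top X(\rho)(\bar y,u)<0 .$$
This proves (10). ∎

**Remark 1** (Comparison with [9]). The LMIs of [9, Theorem 1] provide a supply matrix $X_d(\rho)$ with two properties. First, $\eta^\top Y\eta<\zeta^\top X_d(\rho)\zeta$ for nonzero $\eta\in\ker\Upsilon(\rho)$. Second,
$$X_d(\rho)+\mathrm{He}\{L_sC_s(\rho)\}\prec0,\qquad L_s^\top=[\,\beta\mathbf 1\ \ -I\,],$$
where $C_s$ is the last block row of $X_d$. The same holds for [9, Theorem 2], after setting its last auxiliary state to $z/\gamma$ and multiplying by $\gamma$.

If $u=\beta\mathbf 1y$, then $L_s^\top\zeta=0$, so $\zeta^\top X_d(\rho)\zeta\le0$. Thus those LMIs are feasible only if the constant gain $\beta\mathbf 1$ attains $\gamma$. By Theorem 1, their feasibility implies that of (9)–(10). Example 2 shows that the converse fails.

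## IV. $\mathcal L_2$-gain Performance

The matrix $Y(P,\gamma)$ is nonincreasing in $\gamma$, and (9) is strict. Hence the attainable levels form the open interval $(\gamma_\star,\infty)$. We now determine the degree needed to reach all of them.

**Theorem 2.**

*i) For every $\gamma>\gamma_\star$, there is a gain of degree at most $2n_\pi$ that attains $\gamma$, exponentially stabilizes (1), and ensures, for every parameter trajectory,*
$$\|z\|_2\le\gamma\|w\|_2+\sqrt{V(x(0))}.$$

*ii) For every $k\ge1$, there is a plant with $n=m=p=1$, $n_\pi=k$ and $r=2k$ for which*
$$\gamma_\star\le2\cos\frac{\pi}{2k+2},$$
*while every gain of degree less than $2k$ has closed-loop $\mathcal L_2$-gain at least $2\cos\frac{\pi}{2k+3}$ for some constant parameter.*

*Proof.* For i), use the gain (11) and integrate (12).

For ii), we combine a matrix completion problem of Parrott type [22] with the parity argument of Minsky and Papert [23]. Let $\Omega=[-1,1]^{2k}$, $w=(w_0,\dots,w_k)$ and $z=(z_0,\dots,z_k)$. Consider
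$$
\dot x=-x,\qquad y=w_k,\qquad z_0=w_0+u,
$$
$$
z_j=\pi_j=\rho_{2j-1}w_{j-1}+\rho_{2j}w_j,\qquad j=1,\dots,k.
$$
This is a DAR with $\Upsilon_2=-I_k$. Under $u=K(\rho)y$, the closed loop has the form $z=H(\rho)w$. The gain attains $\gamma$ exactly when $\|H(\rho)\|<\gamma$ on $\Omega$.

The norm $\|H\|$ is the largest eigenvalue of $\begin{bmatrix}0&H\\H^\top&0\end{bmatrix}$. This is the weighted adjacency matrix of the cycle
$$z_0,\ w_0,\ z_1,\ w_1,\ \dots,\ z_k,\ w_k,$$
whose $2k+2$ edges have weights $1,\rho_1,\dots,\rho_{2k},K(\rho)$. Put $\chi(\rho)=\prod_i\rho_i$. At a vertex of $\Omega$, changing signs of basis vectors turns these weights into $1,\dots,1,K(\rho)\chi(\rho)$.

Take $K=-\chi$. At every vertex of $\Omega$ the last weight is $-1$, so the eigenvalues are $2\cos\vartheta$ with $\exp(\mathrm i(2k+2)\vartheta)=-1$. Thus $\|H\|=2\cos\frac{\pi}{2k+2}$ at the vertices. Since $H$ is affine in each $\rho_i$ separately, its norm is largest at a vertex. This proves the bound on $\gamma_\star$.

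Now let $K=a/b$ have degree less than $2k$. As $\Omega$ is connected, we may assume $b>0$ on $\Omega$. Every monomial of $a$ omits some variable, so
$$\sum_{\rho\in\{-1,1\}^{2k}}a(\rho)\chi(\rho)=0 .$$
Hence $K\chi\ge0$ at some vertex. There, the adjacency matrix dominates entrywise that of the path on $2k+2$ nodes. The path has largest eigenvalue $2\cos\frac{\pi}{2k+3}$, with a positive eigenvector. The Rayleigh quotient at that vector gives $\|H\|\ge2\cos\frac{\pi}{2k+3}$. ∎

### A. Optimization problem

By Theorem 1,
$$
\gamma_\star=\inf\{\gamma>0:\ \text{(9) and (10) hold for some }P\succ0\text{ and }\Pi\}.\tag{15}
$$
Condition (9) is one parameter-free LMI in $(P,\Pi,\gamma^2)$. The nonconvex condition (10) involves only $\Pi$. We next remove $P$, so that the number of unknowns no longer depends on $n$.

Fix $\rho_0\in\Omega$ and put
$$M=Y(0,\gamma)-T^\top\Pi T,\qquad \hat B=[\,A_2\ \ A_3\ \ A_4\,],\qquad\Theta(\omega)=[\,A_1-\mathrm i\omega I\ \ \hat B\,],$$
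$$h(\Pi,\gamma,\omega)=\det\begin{bmatrix}M&\Theta(\omega)^*\\ \Theta(\omega)&0\end{bmatrix}.$$
As the determinant of a Hermitian matrix, $h$ is a real polynomial.

**Lemma 4.** *Suppose that $\Pi$ satisfies (10) on $\Omega$, and let $K$ be given by (11). Then (9) holds for some $P\succ0$ if and only if*

*a) $A_0=A(\rho_0)+B(\rho_0)K(\rho_0)C(\rho_0)$ is Hurwitz;*

*b) $M$ is negative definite on $\{\eta:x=0\}$;*

*c) $h(\Pi,\gamma,\omega)\neq0$ for all $\omega\in\mathbb R$.*

*Proof.* Suppose that (9) holds for a symmetric $P$. The derivation of (12) does not use the sign of $P$. Taking $\rho=\rho_0$, $w=0$ and $u=K(\rho_0)y$ in (12) gives $\mathrm{He}\{PA_0\}\prec0$. By Lyapunov's theorem, $P\succ0$ is then equivalent to a). It remains to show, assuming a), that (9) has a symmetric solution exactly when b) and c) hold.

In the undisturbed closed loop at $\rho_0$, the vector $(\pi,u,w)$ is linear in $x$. Hence $A_0=A_1+\hat BF$ for some $F$, and $(A_1,\hat B)$ is stabilizable. In particular, $\Theta(\omega)$ has full row rank for every real $\omega$. Its kernel varies continuously with $\omega$ and tends to $\{x=0\}$ as $|\omega|\to\infty$.

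Full row rank also implies that $h\neq0$ exactly when the restriction of $M$ to $\ker\Theta(\omega)$ is nondegenerate. A continuous family of nondegenerate Hermitian forms has constant inertia. Therefore b) and c) hold exactly when $M$ is negative definite on $\{x=0\}$ and on every $\ker\Theta(\omega)$. Lemma 2 completes the proof. ∎

From now on, the input consists of the matrices in (2) and linear inequalities defining $\Omega$. All entries are rational and are listed in binary, with total length $L\ge2$. Inputs are taken to satisfy Assumption 1.

**Theorem 3.** *The value $\gamma_\star$ can be computed exactly, as $\infty$ or as a root of an integer polynomial with an isolating interval, in*
$$L^{O(r\,\min\{n,\nu\}^2)}$$
*bit operations. If $r$ and $\min\{n,\nu\}$ are bounded and $\gamma>\gamma_\star$ is rational, a gain that attains $\gamma$, with rational coefficients and degree at most $2n_\pi$, can be computed in time polynomial in $L$ and the length of $\gamma$.*

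*Proof.* Consider the matrix of the quadratic form
$$(\theta,u,y)\mapsto(y,u,N(\rho)\theta)^\top\Pi\,(y,u,N(\rho)\theta).$$
Its successive block pivots are $Z$, $R$ and $-\Delta$. By Sylvester's criterion, (10) holds at $\rho$ exactly when its leading principal minors have the same signs as those of $\mathrm{diag}(-I_{rn_\pi},I_m,-I_p)$. Thus (10) is a list of polynomial sign conditions on $(\Pi,\rho)$.

*Case $\nu\le n$.* Find a rational $\rho_0\in\Omega$ by linear programming. By (13), the matrix $(\det\Gamma(\rho_0))^2A_0$ is polynomial in $\Pi$. Under (10) it is a positive multiple of $A_0$. So condition a) of Lemma 4 is the positivity of its $n$ Hurwitz determinants. Condition b) is a sign condition on leading principal minors.

By Theorem 1 and Lemma 4, a level $\gamma>0$ is attainable if and only if
$$
\exists\Pi\ \forall(\rho,\omega):\quad\big(\rho\notin\Omega\ \text{or (10)}\big),\quad\text{a)},\quad\text{b)},\quad h(\Pi,\gamma,\omega)\ne0 .
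$$
This formula has $\nu(\nu+1)/2$ existential and $r+1$ universal variables.

*Case $n<\nu$.* Use $(P,\sigma)$ as unknowns. If $\sigma>0$ and $G_\sigma\succ0$, the matrix (14) satisfies (9). The necessity proof of Theorem 1 shows that matrices of this form suffice. So $\gamma>0$ is attainable exactly when some $P\succ0$ and $\sigma>0$ give $\sigma G_\sigma\succ0$ and make (14) satisfy (10) on $\Omega$.

Condition (10) is invariant under positive scaling of $\Pi$. Both $\sigma G_\sigma$ and $\det(\sigma G_\sigma)\,\Pi$ are polynomial in $(P,\sigma,\gamma)$. We obtain a formula with $n(n+1)/2+1$ existential and $r$ universal variables.

*Cost.* In both cases there are $L^{O(1)}$ polynomials. Each arises from a bounded number of nested matrix products, characteristic polynomials and determinants of size $L^{O(1)}$. After clearing denominators, their degrees and coefficient lengths are $L^{O(1)}$. With $k$ variables in total, they can be computed by interpolation on an integer grid in time $L^{O(k)}$.

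Lemma 3 now gives a description of $(\gamma_\star,\infty)$ by univariate sign conditions within the stated time. Real root isolation yields its left endpoint.

*The gain.* Fix a rational $\gamma>\gamma_\star$. The feasible set of the existential variables is nonempty. It is open, because (9), (10), $P\succ0$ and $G_\sigma\succ0$ are strict and $\Omega$ is compact.

Apply Lemma 3 with the first existential variable left free. The result describes a nonempty open subset of $\mathbb R$, in which root isolation finds a rational point of polynomial length. Substitute this point and repeat with the next variable. The number of variables is bounded, so we obtain a rational $\Pi$ in polynomial time, directly or through (14). Since $r$ is bounded, Cramer's rule in (13) and interpolation give the coefficients of $K$ in polynomial time. ∎

### B. Limits of tractability

The dimension bounds behind Theorem 3 cannot be relaxed, in the following sense.

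**Theorem 4.** *Let $\mathcal B\subseteq\{n,m,p,r,n_\pi\}$. Consider the problem of deciding whether a given rational $\gamma>0$ is attainable, where the dimensions in $\mathcal B$ are bounded by a fixed positive integer and all others, including $q$ and $l$, are unrestricted.*

*i) If $\mathcal B$ contains $\{r,n\}$ or $\{r,m,p,n_\pi\}$, the problem is solvable in polynomial time.*

*ii) For every other $\mathcal B$, it is NP-hard or coNP-hard.*

*Moreover, quadratic GS-SOF stabilization ($q=l=0$) is NP-hard for $m=p=r=1$.*

*Proof.* Part i) follows from Theorem 3. If $\mathcal B$ is not covered by i), it omits $r$, or it omits $n$ and one of $m,p,n_\pi$. The following three cases therefore suffice.

**Case 1: $n=m=p=n_\pi=1$.** We use the maximum cut problem [24], as is customary in robustness analysis [25]. Take a graph on $r$ nodes with edge set $\mathcal E$, and an integer $c\ge1$. Let $\Omega=[-1,1]^r$ and
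$$\dot x=-x,\qquad y=x,\qquad z=\pi=\sum_{(i,j)\in\mathcal E}(\rho_i-\rho_j)w_{ij}.$$
A level $\gamma$ is attainable exactly when $\gamma^2>\max_\Omega\sum_{\mathcal E}(\rho_i-\rho_j)^2$. By convexity, this maximum is four times the size of a maximum cut. Choose a rational $\gamma$ with $4(c-1)<\gamma^2\le4c$. It is attainable exactly when no cut has $c$ or more edges. So the problem is coNP-hard.

**Case 2: $r=n_\pi=1$, and $m=1$ or $p=1$.** Deciding whether some $K$ makes $A+BKC$ Hurwitz is NP-hard for one input and, by transposition, for one output [2, Theorem 1.1]. Write such a plant in the form (2), with the equation $\pi=0$ and a dummy parameter. By Theorem 1 and Lyapunov's theorem, attainability is equivalent to the existence of such a $K$.

**Case 3: $m=p=r=1$ and $q=l=0$.** We reduce from the NP-complete Betweenness problem [26]. It is also the starting point of [2], where the order is encoded in the gain. Here it will be encoded in the Lyapunov matrix.

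An instance is a list of triples $(a,s,b)$ of distinct elements of $\{1,\dots,n\}$. The question is whether some linear order places $s$ between $a$ and $b$ for every triple.

*Construction.* Form the following matrices, which depend on a scalar $k$:

- $-E_i$ for each $i$, where $E_i=e_ie_i^\top$;
- $50\,\big(ke_a+(1-k)e_b\big)e_s^\top$ and its transpose, for each triple.

List them as $H_1(k),\dots,H_J(k)$. In each of them the coefficient of $k$ has rank at most one, so
$$-I+H_j(k)=F_j+k\,b_jc_j$$
for a matrix $F_j$, a column $b_j$ and a row $c_j$.

Let $\Omega=[1,J]$. Let $F(\rho)$, $B(\rho)$ and $C(\rho)$ be the polynomials of degree less than $J$ that equal $F_j$, $b_j$ and $c_j$ at $\rho=j$. From their coefficients, compute an integer $\Lambda\ge1$ of polynomial length such that
$$\Lambda\ge100^n\max_{\rho\in\Omega}\big(\|F'(\rho)\|+\|(BC)'(\rho)\|\big).$$
The plant is $\dot x=A(\rho)x+B(\rho)u$, $y=C(\rho)x$, where
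$$A(\rho)=F(\rho)-4\Lambda^2\varphi(\rho)^2I,\qquad\varphi(\rho)=\prod_{j=1}^J(\rho-j).$$
The equations $\pi_1=\rho\,(x,u)$ and $\pi_{i+1}=\rho\,\pi_i$ for $1\le i<2J$ give a DAR that satisfies Assumption 1. The construction takes polynomial time.

*A valid order gives a stabilizing law.* Let $\tau(i)$ be the position of $i$, and put $W=\mathrm{diag}(100^{\tau(i)})$. For each triple, one of $a,b$ precedes $s$ and the other follows it. We can therefore choose values $k_j\in\{0,1\}$ that turn the two matrices of the triple into $50\,e_ie_s^\top$ and $50\,e_se_{i'}^\top$, with $\tau(i)<\tau(s)<\tau(i')$. For both of them, $\|WH_j(k_j)W^{-1}\|\le\frac12$. For the matrices $-E_i$, take $k_j=0$. Then, for all $j$ and $x$,
$$x^\top W\big(-I+H_j(k_j)\big)W^{-1}x\le-\tfrac12|x|^2 .$$

Given $\rho\in\Omega$, let $j$ be a nearest integer and apply $u=k_jy$. Put $t=\Lambda|\rho-j|$. Every other integer is at distance at least $\frac12$ from $\rho$, and at most one of them is at distance less than $1$. Hence $|\varphi(\rho)|\ge|\rho-j|/2$, that is, $4\Lambda^2\varphi(\rho)^2\ge t^2$. Since $\|W\|\,\|W^{-1}\|\le100^n$, the choice of $\Lambda$ gives
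$$
x^\top W\big(A(\rho)+k_jB(\rho)C(\rho)\big)W^{-1}x\le\big(-\tfrac12+t-t^2\big)|x|^2\le-\tfrac14|x|^2 .
$$
So this law satisfies (5) with $P=W^2$.

*A stabilizing law gives a valid order.* By Theorem 1, we may assume that the law is $u=K(\rho)y$, with Lyapunov matrix $P$. Write $|x|_P=(x^\top Px)^{1/2}$, let $\|\cdot\|_P$ be the induced norm, and put $H_j=H_j(K(j))$. At $\rho=j$ the closed-loop matrix is $-I+H_j$. Therefore
$$\|\exp(t(-I+H_j))\|_P\le1\qquad\text{for all }t\ge0 .$$

For $H_j=-E_i$, take $t=\ln2$. This gives $\|I-E_i/2\|_P\le2$, so $\|E_i\|_P\le6$.

The remaining matrices satisfy $H_j^2=0$. Taking $t=1$ gives $\|I+H_j\|_P\le\exp(1)$, so $\|H_j\|_P\le4$. Their entries consequently obey
$$
|(H_j)_{ii'}|\;|e_i|_P=|E_iH_je_{i'}|_P\le24\,|e_{i'}|_P .\tag{16}
$$

For every real $k$, one of $|50k|$ and $|50(1-k)|$ is at least $25$. Applying (16) to the two matrices of a triple therefore gives
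$$\min\{|e_a|_P,|e_b|_P\}<|e_s|_P<\max\{|e_a|_P,|e_b|_P\}.$$
Sorting the indices by $|e_i|_P$, with ties broken arbitrarily, yields a valid order. ∎

## V. Numerical Examples

Both examples can be checked by hand.

### A. Example 1

The first example of [9] has $\Omega=[-\frac32,\frac32]$ and
$$
\dot x=\begin{bmatrix}a(\rho)&b(\rho)\\1&-1\end{bmatrix}x+\begin{bmatrix}2\\1\end{bmatrix}u+\begin{bmatrix}1\\0\end{bmatrix}w,\qquad z=x_1+u,\qquad y=x_1+w,
$$
where $a=\frac{\rho^2+\rho}{\rho+2}$ and $b=\frac{3\rho+4}{\rho+2}$. The level reported in [9], for $\beta=-1.3$, is $1.3493$. We show that $\gamma_\star=1$.

The law $u=-y$ gives
$$\dot x_1=(a-2)x_1+bx_2-w,\qquad\dot x_2=-x_2-w,\qquad z=-w .$$
On $\Omega$ we have $a\le\frac32$ and $b^2\le(17/7)^2<8$. Hence $\mathrm{diag}(1,4)$ is a common Lyapunov matrix. For any $\gamma>1$, inequality (5) then holds with $P=\varepsilon\,\mathrm{diag}(1,4)$ and $\varepsilon$ small.

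Conversely, take $\rho=0$ and $w=-x_1$. Then $y=0$, so every memoryless law gives $u=0$ and $z=x_1$. If $\gamma\le1$, inequality (5) forces $\begin{bmatrix}-1&2\\1&-1\end{bmatrix}$ to be Hurwitz. This is impossible, because its determinant is $-1$.

### B. Example 2

Let $(F,b,c)$ be a minimal realization of $(s+1)^{-3}$. For $0<\delta<1$, consider
$$\dot x=Fx+b(10y+\pi),\qquad y=cx,\qquad0=-\pi+\rho u,\qquad\Omega=[\delta,1].$$
For constant $\rho$, the closed-loop characteristic polynomial is $(s+1)^3-10-\rho K(\rho)$. It is Hurwitz exactly when $|3+\frac29\rho K(\rho)|<1$.

Suppose that $K$ is a stabilizing polynomial gain of degree at most $d$. Then $3+\frac29\rho K(\rho)$ has modulus below $1$ on $[\delta,1]$ and equals $3$ at the origin. The extremal property of the Chebyshev polynomial $\mathcal T_{d+1}$ gives
$$\mathcal T_{d+1}\!\left(\frac{1+\delta}{1-\delta}\right)>3 .$$
For each $d$, this fails when $\delta$ is small. So no fixed polynomial degree suffices for this family. For $\delta=\frac16$ it fails at $d=1$, since $\mathcal T_2(\frac75)=\frac{73}{25}$. In that case no affine gain stabilizes the plant, and the LMIs of [9] are infeasible for every $\beta$ and every DAR.

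Theorem 1 applies for every $\delta$. Here $\xi=(\xi_0,\xi_1)=(-\pi,u)$. Put $\varepsilon=\delta^2/100$ and
$$v^\top\Pi v=2(10y-\xi_0)^2-y^2+\varepsilon u^2-4(u-\xi_1)^2 .$$
The $\mathcal H_\infty$ norm of $(s+1)^{-3}$ is $1$. The bounded real lemma therefore gives $P\succ0$ with $2x^\top P(Fx+bg)<2g^2-y^2$ for all $(x,g)\ne0$. This implies (9).

Next, $Z=2\rho^2-4<0$. With $\lambda=4/(2-\rho^2)$, formula (8) gives
$$\zeta^\top X(\rho)\zeta=\lambda(10y+\rho u)^2-y^2+\varepsilon u^2 .$$
Thus $R=\lambda\rho^2+\varepsilon>0$ and $\Delta=1-100\lambda\varepsilon/R>1-\delta^2/\rho^2\ge0$. So (10) holds, and (11) gives the stabilizing gain of degree two
$$K(\rho)=-\frac{40\rho}{4\rho^2+\varepsilon(2-\rho^2)} .$$

## VI. Conclusion

For rational LPV plants and constant quadratic storage functions, one constant multiplier makes the dissipativity approach to GS-SOF necessary and sufficient. The resulting gains have degree at most $2n_\pi$, which is optimal in the worst case for $\mathcal L_2$ performance. The optimal level is computable in polynomial time when $r$ is bounded together with either $n$ or $(m,p,n_\pi)$. Every other choice of bounds on these five dimensions leaves the problem NP-hard or coNP-hard.

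The exponent in Theorem 3 is large, and we do not claim that the algorithm competes with LMI heuristics in practice. The level $\gamma_\star$ is optimal among constant quadratic certificates. Parameter-dependent or nonquadratic storage functions may certify lower levels and are not covered here.
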